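\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage{mathrsfs}

\title{A Short Proof of the Equivalence of\\ NM and Alt's Utilities in Semi-Separable Societies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Hosoya (2023) showed that, under the aggregation axioms of Harsanyi and Harvey, the NM utility functions of each individual are exactly his or her Alt's utility functions. The theorem concerns a semi-separable Paretian society on a connected Hausdorff space, with at least two non-indifferent members, and with continuous utility functions of both kinds for the society and for its members. We give a short, self-contained proof. It cuts one improvement into equal steps and applies Harvey's axiom to them directly, so that it needs neither Harvey's utilitarian theorem, nor a functional equation, nor a uniqueness theorem for utility functions. A variant of the argument shows that the continuity of the NM utility functions follows from the other assumptions.
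\end{abstract}

\section{Introduction}
Economics has two classical ways of giving a meaning to utility differences. In the theory of Alt (1936), a difference measures how strongly one state is preferred to another. In the theory of von Neumann and Morgenstern (1944), it is inferred from choices between lotteries. Nothing in either theory forces the two scales to agree, and Luce and Raiffa (1957) warned against reading the second as if it were the first.

Each scale has its own utilitarian theorem. Harsanyi (1955) showed that if society respects unanimous indifference between lotteries, then its NM utility function is an affine combination of those of its members. Dyer and Sarin (1979) and Harvey (1999) studied the aggregation of preference intensities, and Harvey obtained a parallel formula for Alt's utility functions.

Hosoya (2023, Theorem 3) found that the two aggregation axioms together force the two scales to agree for every individual. His other assumptions are a connected Hausdorff state space, continuous utility functions, the Pareto criterion, a richness condition called semi-separability, and the presence of two individuals who are not indifferent among all states. His proof first establishes both utilitarian theorems, then compares the two resulting sums, and finally relies on the uniqueness of each kind of utility function. This route contains three separate approximations by dyadic rationals.

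In this paper, we prove the same theorem by a shorter route. We cut an improvement for one individual into $N$ steps of equal intensity. If $N$ is large, the step with the smallest gain in NM utility can be offset exactly, in the eyes of society, by a loss to a second individual. By Harvey's axiom, this same loss offsets each of the other steps. Hence all the steps have the same gain in NM utility, and letting $N\to\infty$ proves the theorem. The tools are classical, and we identify their sources in Section 4.1. The saving comes from the fact that the form of society's Alt's utility function never has to be determined.

Section 2 collects the definitions. Section 3 states the theorem and illustrates the argument. Section 4 compares it with earlier work and examines the continuity assumptions, and Section 5 concludes. The proofs are in the appendix, where Section A.1 contains the whole proof of the main theorem.

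\section{Preliminaries}
\subsection{NM Utility Functions}
We follow the terminology of Hosoya (2023). Let $X$ be a nonempty set of states. A {\bf weak order} is a complete and transitive binary relation. For a weak order $\succsim$ on $X$, the symbols $\succ$ and $\sim$ denote strict preference and indifference. A function $u:X\to\mathbb{R}$ {\bf represents} $\succsim$ if $x\succsim y$ is equivalent to $u(x)\ge u(y)$.

Write $\mathscr{P}$ for the set of finitely supported probability measures on $X$, and $\delta_x$ for the point mass at $x$. A weak order $\succeq$ on $\mathscr{P}$, whose indifference relation we write as $\approx$, is a {\bf probabilistic extension} of $\succsim$ if $x\succsim y$ is equivalent to $\delta_x\succeq\delta_y$. An {\bf NM utility function} of $\succeq$ is a function $u^*:X\to\mathbb{R}$ such that, for all $P,Q\in\mathscr{P}$,
\[P\succeq Q\Leftrightarrow E_P[u^*]\ge E_Q[u^*].\]

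\subsection{Alt's Utility Functions}
An {\bf Alt's system} is a weak order $\ge$ on $X^2$, whose indifference relation we write as $=$. The pair $[x,y]$ is read as the move from $y$ to $x$. The system {\bf matches} $\succsim$ if $x\succsim y$ is equivalent to $[x,y]\ge[y,y]$. An {\bf Alt's utility function} of $\ge$ is a function $u:X\to\mathbb{R}$ such that, for all $x,y,z,w\in X$,
\[[x,y]\ge[z,w]\Leftrightarrow u(x)-u(y)\ge u(z)-u(w).\]

Two facts are immediate from the definitions. First, if $\succeq$ extends $\succsim$ and $\ge$ matches $\succsim$, then every utility function of either kind represents $\succsim$. Second, a positive affine transform of a utility function of either kind is again of that kind.

\subsection{Societies and Aggregation Axioms}
Let $n\ge2$. A {\bf society} is a list $(\succsim_0,...,\succsim_n)$ of weak orders on $X$, where $\succsim_0$ is the ethical order and $1,...,n$ are the individuals. It obeys the {\bf Pareto criterion} if $x\succ_0y$ whenever $x\succsim_ky$ for every individual $k$ and $x\succ_ky$ for at least one. It is {\bf semi-separable} if for all $x_1,...,x_n\in X$, some single state $x$ satisfies $x\sim_kx_k$ for every individual $k$. We call individual $k$ {\bf non-indifferent} if $\succsim_k\neq X^2$.

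A {\bf probabilistic extension} of the society is a list $(\succeq_0,...,\succeq_n)$ in which each $\succeq_k$ is a probabilistic extension of $\succsim_k$. A {\bf matching social system} is a list $(\ge_0,...,\ge_n)$ of Alt's systems in which each $\ge_k$ matches $\succsim_k$. The axioms of Harsanyi and of Harvey are, respectively, the following.
\begin{itemize}
\item[(i)] $P\approx_0Q$ whenever $P\approx_kQ$ for every individual $k$.
\item[(I)] $[x,y]=_0[z,w]$ whenever $[x,y]=_k[z,w]$ for every individual $k$.
\end{itemize}

\section{Main Result}
The following statement is Theorem 3 of Hosoya (2023).

\vspace{12pt}
\noindent
{\bf Theorem 1}. Consider a society $(\succsim_0,...,\succsim_n)$ on a connected Hausdorff space $X$ that is semi-separable, obeys the Pareto criterion, and has at least two non-indifferent individuals. Let $(\succeq_0,...,\succeq_n)$ be a probabilistic extension satisfying (i), and let $(\ge_0,...,\ge_n)$ be a matching social system satisfying (I). Assume that, for every $k\in\{0,...,n\}$,
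\begin{itemize}
\item[(a)] $\succeq_k$ has a continuous NM utility function $u_k^*$, and
\item[(b)] $\ge_k$ has a continuous Alt's utility function $u_k$.
\end{itemize}
Then, for every $i\in\{1,...,n\}$, a function on $X$ is an NM utility function of $\succeq_i$ if and only if it is an Alt's utility function of $\ge_i$.

\vspace{12pt}
A numerical example shows the mechanism. Let $n=2$ and $X=[0,1]^2$, and let individual $k$ care only about $x_k$. Suppose that the two scales of individual 1 disagree, say
\[u_1(x)=x_1,\quad u_1^*(x)=x_1^2,\quad u_2^*(x)=x_2,\quad u_0^*(x)=x_1^2+x_2.\]
The steps from $0$ to $1/2$ and from $1/2$ to $1$ are equally intense for individual 1, but their gains in NM utility are $1/4$ and $3/4$. Attach to both steps the loss for individual 2 that offsets the smaller gain:
\[(0,1/4)\to(1/2,0),\qquad (1/2,1/4)\to(1,0).\]
Each individual finds these two moves equally intense, whatever $u_2$ may be. However, the first move is ethically neutral and the second is a strict ethical improvement. Thus (I) fails.

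\vspace{12pt}
\noindent
{\bf NOTE}: The example makes no use of a formula expressing $u_0$ in terms of $u_1$ and $u_2$. The only further issue in turning it into a proof is that individual 2 may have too little to lose. This is why we take many steps and offset the smallest gain.

\section{Discussion}
\subsection{Relation to Earlier Proofs}
The proof in Hosoya (2023) rests on four results of that paper, together with the uniqueness of NM utility functions. We describe what becomes of each.
\begin{enumerate}
\item Harsanyi's formula (his Theorem 1) is proved there for finite $X$ and then extended to general $X$. We obtain it in one paragraph, in Step 1.

\item Harvey's formula (his Theorem 2) is proved there by deriving and solving a Cauchy equation on a restricted domain. We do not need it.

\item The comparison of two additive representations (his Proposition 1) requires a second dyadic construction, with a separate treatment of best and worst states. We have only one additive representation. The compensation argument of Step 2 and the estimate of Step 3 take the place of this result.

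\item The uniqueness of Alt's utility functions, continuous or not (his Lemma 3), requires a third dyadic construction. In our proof, Step 3 applies to all utility functions of both kinds at once, so no uniqueness theorem is invoked.
\end{enumerate}
One could shorten item 3 by quoting the uniqueness of additive representations (Debreu, 1960; Krantz et al., 1971) or the solution of Pexider's equation (Rad\'o and Baker, 1987). That would move the work into the quoted theorem and leave the other three items in place. Our proof quotes only the intermediate value theorem and the extension of a linear functional from a subspace of $\mathbb{R}^{n+1}$. Of course, the four results above are of independent interest, and it is not our aim to reprove them.

The ingredients of our proof are not new. Step 1 is the familiar linear-algebraic proof of Harsanyi's theorem; compare Border (1985), Selinger (1986), and Hosoya's treatment of finite $X$. Measuring successive steps in one coordinate against a fixed step in another is the method of standard sequences in conjoint measurement (Krantz et al., 1971, ch.6), which also underlies Hosoya's motivating example and his Proposition 1. The estimate in Step 3 is the usual one for such sequences. What we add is the way these are combined: the compensation is chosen on the NM scale, where it is easy to find, and axiom (I) itself carries it from one step to all the others.

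A closely related result is due to Fleurbaey and Mongin (2016). They posit a utilitarian ordering of riskless options that extends to lotteries in accordance with Harsanyi's conditions, and give conditions under which an observer of Harsanyi's type must use a weighted sum of the same riskless utilities. The additive form of the riskless ordering is a premise of their analysis. In the present setting, it would first have to be supplied by Harvey's theorem.

\subsection{Continuity of NM Utility Functions}
Hosoya (2023, Section 4.1) remarks that the continuity of the NM utility functions may be a strong requirement. Our proof uses it once, to find an exact compensation. If the second individual's scale is also cut into equal steps, an approximate compensation is enough. This yields the following supplement, which plays no role in the proof of Theorem 1.

\vspace{12pt}
\noindent
{\bf Theorem 2}. Theorem 1 remains true if the word ``continuous'' is deleted from (a) and all other assumptions are retained.

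\subsection{Continuity of Alt's Utility Functions}
The same word cannot be deleted from (b). Let $n=2$ and $X=[0,1]^2$, and define the orders by
\[u_0(x)=u_0^*(x)=x_1+x_2,\quad u_2(x)=u_2^*(x)=x_2,\]
\[u_1^*(x)=x_1,\quad u_1(x)=g(x_1),\]
where $g(t)=t$ for $t<1$ and $g(1)=3$. The number $d=g(s)-g(t)$ determines $s-t$: either $|d|<1$ and $s-t=d$, or $d>2$ and $s-t=d-2$, or $d<-2$ and $s-t=d+2$. Hence (I) holds, and so does every other assumption of Theorem 1 except the continuity of $u_1$. However, $g(1/2)\neq(g(0)+g(1))/2$, and thus $u_1$ is not an NM utility function of $\succeq_1$.

\section{Conclusion}
Under the assumptions of Theorem 1, steps that an individual finds equally intense have, when they are small enough, the same social price in terms of a loss to another individual. This is a direct consequence of Harvey's axiom. Harsanyi's axiom makes this price proportional to the gain in NM utility. The equivalence of the two utility concepts follows from these two observations and one passage to the limit.

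\appendix
\section{Proofs}
\subsection{Proof of Theorem 1}
Fix an individual $i$. By a {\bf utility function of $i$} we mean any NM utility function of $\succeq_i$ or any Alt's utility function of $\ge_i$, continuous or not. Because both kinds are preserved by positive affine transformations, it suffices to show that every utility function of $i$ is a positive affine transform of $u_i$.

If $\succsim_i=X^2$, all these functions are constant and there is nothing to prove. Hence, assume that $i$ is non-indifferent, and choose a non-indifferent individual $j\neq i$. Fix $o\in X$. For $x,p\in X$, use semi-separability to choose a state $\langle x,p\rangle$ that is indifferent to $x$ for $i$, to $p$ for $j$, and to $o$ for every other individual.

\vspace{12pt}
\noindent
{\bf Step 1}. After $u_i^*$ and $u_j^*$ are multiplied by suitable positive numbers, there is a constant $c$ such that, for all $x,p\in X$,
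\begin{equation}\label{sum}
u_0^*(\langle x,p\rangle)=u_i^*(x)+u_j^*(p)+c.
\end{equation}

\noindent
{\bf Proof of Step 1}. Put $U(x)=(1,u_1^*(x),...,u_n^*(x))$, and suppose that $\sum_x\lambda(x)U(x)=0$ for a nonzero, finitely supported $\lambda:X\to\mathbb{R}$. By the first coordinate, the positive and negative parts of $\lambda$ have the same mass $t>0$, so $\lambda=t(P-Q)$ with $P,Q\in\mathscr{P}$. By the other coordinates, $P\approx_kQ$ for every individual $k$. Thus (i) gives $\sum_x\lambda(x)u_0^*(x)=0$. Therefore, $U(x)\mapsto u_0^*(x)$ defines a linear functional on the span of $U(X)$. Extending it to $\mathbb{R}^{n+1}$, we obtain
\begin{equation}\label{harsanyi}
u_0^*=b+\sum_{k=1}^na_ku_k^*.
\end{equation}
If $x\succ_iy$, then $\langle x,o\rangle\succ_0\langle y,o\rangle$ by the Pareto criterion, and so $a_i>0$. Likewise, $a_j>0$. Now replace $u_i^*,u_j^*$ with $a_iu_i^*,a_ju_j^*$. $\blacksquare$

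\vspace{12pt}
Let $x\succ_iy$. Call $y=x_0,x_1,...,x_N=x$ an {\bf $N$-chain} for $i$ if the increments $u_i(x_m)-u_i(x_{m-1})$ are all equal. Because $u_i$ is continuous and $X$ is connected, $u_i(X)$ is an interval, and thus an $N$-chain exists for every $N\ge1$.

\vspace{12pt}
\noindent
{\bf Step 2}. Let $x\succ_iy$. For all sufficiently large $N$, every utility function of $i$ has equal increments along any $N$-chain from $y$ to $x$.

\vspace{12pt}
\noindent
{\bf Proof of Step 2}. For Alt's utility functions, this holds because $[x_m,x_{m-1}]=_i[x_1,x_0]$ for all $m$.

Put $d_m=u_i^*(x_m)-u_i^*(x_{m-1})$ and $d=\min_md_m$. Then
\[0<d\le\frac{u_i^*(x)-u_i^*(y)}{N}.\]
Since $u_j^*$ is continuous and nonconstant, $u_j^*(X)$ is an interval of positive length. Hence, for large $N$, there are $p,q\in X$ with $u_j^*(p)-u_j^*(q)=d$. Consider the moves
\[\langle x_{m-1},p\rangle\to\langle x_m,q\rangle\qquad(m=1,...,N).\]
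For every individual $k$, the change in $u_k$ is the same in all these moves. By (I), so is the change in $u_0$. Because $u_0$ and $u_0^*$ represent the same order, the change in $u_0^*$ has the same sign (positive, zero, or negative) in all these moves. By (\ref{sum}), this change is $d_m-d$, which is zero for some $m$. Therefore, $d_m=d$ for all $m$.

It follows that $\delta_{x_m}\approx_i\frac12\delta_{x_{m-1}}+\frac12\delta_{x_{m+1}}$ for $0<m<N$, and thus every NM utility function of $\succeq_i$ has equal increments. $\blacksquare$

\vspace{12pt}
\noindent
{\bf Step 3}. Every utility function $f$ of $i$ is a positive affine transform of $u_i$.

\vspace{12pt}
\noindent
{\bf Proof of Step 3}. Let $x\succsim_iz\succsim_iy$ and $x\succ_iy$. Take an $N$-chain as in Step 2, and choose $m$ with $x_m\succsim_iz\succsim_ix_{m-1}$. Both $f$ and $u_i$ represent $\succsim_i$ and have equal increments along the chain, so both
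\[\frac{f(z)-f(y)}{f(x)-f(y)}\quad\mbox{and}\quad\frac{u_i(z)-u_i(y)}{u_i(x)-u_i(y)}\]
lie in $[\frac{m-1}{N},\frac{m}{N}]$. Since $N$ can be arbitrarily large, these two ratios are equal. Hence any three points of the set $\{(u_i(z),f(z))\mid z\in X\}$ are collinear, and the set lies on a line. This line has a finite positive slope, because $f$ and $u_i$ are nonconstant and represent the same order. This proves Step 3, and with it Theorem 1. $\blacksquare$

\subsection{Proof of Theorem 2}
Step 1 above does not use continuity. We show that, for each non-indifferent individual $i$, $u_i^*$ is a positive affine transform of $u_i$. Then $u_1^*,...,u_n^*$ are continuous, $u_0^*$ is continuous by (\ref{harsanyi}), and Theorem 1 applies.

Choose $j$ and normalize as in Step 1. Fix $x\succ_iy$ and $p\succ_jq$, and put $A=u_i^*(x)-u_i^*(y)$ and $B=u_j^*(p)-u_j^*(q)$. Given $N$, let $M=\lceil NB/A\rceil$. Take an $N$-chain $(x_m)$ for $i$ from $y$ to $x$ and an $M$-chain $(p_\ell)$ for $j$ from $q$ to $p$. Let $d_m$ and $e_\ell$ be the increments of $u_i^*$ and $u_j^*$ along these chains.

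Applying (I) to the moves $\langle x_{m-1},p_\ell\rangle\to\langle x_m,p_{\ell-1}\rangle$ as in Step 2, we find that all the numbers $d_m-e_\ell$ have the same sign. Their average is $A/N-B/M\ge0$, so they are all nonnegative. Averaging over $\ell$ gives $d_m\ge B/M$ for every $m$.

Now let $x\succsim_iz\succsim_iy$ and $t=(u_i(z)-u_i(y))/(u_i(x)-u_i(y))$. At least $Nt-1$ whole steps of the chain lie below $z$, and at least $N(1-t)-1$ lie above it. Therefore,
\[u_i^*(z)-u_i^*(y)\ge(Nt-1)\frac{B}{M},\qquad u_i^*(x)-u_i^*(z)\ge(N(1-t)-1)\frac{B}{M}.\]
As $N\to\infty$, the right-hand sides tend to $tA$ and $(1-t)A$. The left-hand sides add up to $A$, and thus $u_i^*(z)-u_i^*(y)=tA$. This is the equality of the two ratios in Step 3 for $f=u_i^*$, and we conclude as there. $\blacksquare$

\section*{References}

\begin{description}
\item{[1]} Alt, F. 1936. \"Uber die Messbarkeit des Nutzens. Zeitschrift f\"ur National\"okonomie 7, 161-169.

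\item{[2]} Border, K. C. 1985. More on Harsanyi's Utilitarian Cardinal Welfare Theorem. Soc. Choice Welf. 1, 279-281.

\item{[3]} Debreu, G. 1960. Topological Methods in Cardinal Utility Theory. in: Arrow, K. J., Karlin, S., Suppes, P. (Eds.) Mathematical Methods in the Social Sciences, 1959. Stanford University Press, Stanford, pp.16-26.

\item{[4]} Dyer, J. S., Sarin, R. K. 1979. Group Preference Aggregation Rules Based on Strength of Preference. Manage. Sci. 25, 822-832.

\item{[5]} Fleurbaey, M., Mongin, P. 2016. The Utilitarian Relevance of the Aggregation Theorem. Am. Econ. J. Microecon. 8(3), 289-306.

\item{[6]} Harsanyi, J. C. 1955. Cardinal Welfare, Individualistic Ethics, and Interpersonal Comparisons of Utility. J. Political Econ. 63, 309-321.

\item{[7]} Harvey, C. M. 1999. Aggregation of Individuals' Preference Intensities into Social Preference Intensity. Soc. Choice Welf. 16, 65-79.

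\item{[8]} Hosoya, Y. 2023. Utilitarian Theorems and Equivalence of Utility Theories. arXiv:2304.09973.

\item{[9]} Krantz, D. H., Luce, R. D., Suppes, P., Tversky, A. 1971. Foundations of Measurement vol.1: Additive and Polynomial Representations. Academic Press, New York.

\item{[10]} Luce, R. D., Raiffa, H. 1957. Games and Decisions: Introduction and Critical Survey. Wiley, New York.

\item{[11]} von Neumann, J., Morgenstern, O. 1944. Theory of Games and Economic Behavior. Princeton University Press, Princeton.

\item{[12]} Rad\'o, F., Baker, J. A. 1987. Pexider's Equation and Aggregation of Allocations. Aequationes Math. 32, 227-239.

\item{[13]} Selinger, S. 1986. Harsanyi's Aggregation Theorem without Selfish Preferences. Theory Decis. 20, 53-62.
\end{description}

\end{document}
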